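# Sharp Lower Bounds for Deterministic Sampling of Nearly Rigid Point Clouds with Rotational Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules are often trained on clean structures that have been rotated onto the noisy input by the Kabsch algorithm. Daigavane et al. (2025) identified this target as the leading term of a small-noise expansion of the optimal denoiser, and derived corrections to it. How much of the bias reaches the generated samples has remained unclear. We answer this for the exact minimizer of the aligned loss, the deterministic (DDIM) sampler in continuous time, and data within a small relative distance $\varepsilon$ of one non-collinear shape. At every sufficiently small positive noise level, the total variation distance to the noised data is $\Delta+O(\sqrt\varepsilon)$, uniformly in the number of points, where $\Delta>3/4$ is an explicit function of the inertia tensor. For Gaussian fluctuations of vanishing amplitude, the final samples concentrate on a cone that holds at most a quarter of the data. We also give a two-conformer example in which DDIM, started at high enough noise, never generates a conformer of probability $0.4$, whatever the step sizes. Finally, if the order-$k$ correction is used only below a small noise level $\sigma_c$, the error on sufficiently rigid data is of exact order $\sigma_c^{2k+1}$.

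## 1 Introduction

A diffusion model learns a denoiser $D(y;\sigma)$ from clouds $y=\mathbf R\circ(x+\sigma\eta)$, where $x$ is a data sample, $\mathbf R$ is a uniform rotation and $\eta$ is standard Gaussian noise. The DDIM sampler (Song et al., 2021) then moves from noise level $\sigma$ to $\sigma'<\sigma$ by

$$y'=y+(1-\sigma'/\sigma)\,(D(y;\sigma)-y). \tag{1}$$

A common choice, made in GeoDiff (M. Xu et al., 2022), replaces the regression target $\mathbf R\circ x$ by the rotation of $x$ closest to $y$ (Kabsch, 1976).

Daigavane et al. (2025) showed that this substitutes the mode of a matrix Fisher distribution for its mean. The bias is $O(\sigma^2)$, and they computed two correction terms. Their denoising experiments suggested that plain alignment is usually adequate. Y. Xu et al. (2026) pointed out that the aligned target is not the one the sampler requires, so that it distorts the generated distribution, and they designed a quotient-space alternative. To our knowledge, the size and form of the distortion have not been determined.

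Nearly rigid molecules look like the safest case. Their conformations are resolved only at tiny noise levels, where the bias is negligible. Does the aligned sampler become exact for them? If not, how much can the corrections recover? We proceed as follows:

- In Section 3, we solve the aligned sampler for a single shape. Its residual noise stays in a cone of Gaussian measure at most $1/4$.
- In Section 4, we show that this defect persists for every nearly rigid distribution, and we find the limiting law of the generated shapes.
- In Section 5, we give a non-asymptotic example in which a conformer is lost entirely.
- In Section 6, we find the sharp error of each order of correction when it is confined to small noise.

Several ingredients are known. Li et al. (2024) constructed small adversarial score errors that cause constant total variation error for deterministic samplers; here the error is the one that a standard loss produces. The $L^1$ analysis of the continuity equation follows Huang et al. (2024), and Cont (2026) treats probability flows with non-smooth fields. Our coordinates are those of Eckart (1935), and related Jacobians are classical in shape theory (Goodall & Mardia, 1993). That noise aligned to a template comes to resemble it is the "structure from noise" effect (Yin & Ling, 2026).

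## 2 Problem Setup

**Point Clouds:** We work in $\mathbb R^{N\times3}$ with the Frobenius inner product, the standard Gaussian density $\phi$, and the action $\mathbf R\circ x=x\mathbf R^\top$. Centering the clouds and the noise amounts to replacing $N$ by $N-1$.

Fix a reference cloud $x_0$ of rank at least two, with units chosen so that $\|x_0\|=1$. A data distribution $\nu$ is **$\varepsilon$-rigid** if it is supported in $\{\|x-x_0\|\le\varepsilon\}$. Samples may be rotated first, so $\varepsilon$ bounds the RMSD to $x_0$ divided by the radius of gyration of $x_0$.

**Alignment:** For $F\in\mathbb R^{3\times3}$ with signed singular values $s_1\ge s_2\ge|s_3|$, put

$$h(F)=\max_{\mathbf R\in SO(3)}\langle F,\mathbf R\rangle,\qquad g(F)=s_2+s_3,\qquad Z(F)=\int e^{\langle F,\mathbf R\rangle}d\mathbf R,\qquad M=\nabla\log Z.$$

When $g(F)>0$, the maximizer is unique and equals $\mathbf R^*(F)=\nabla h(F)$. The Kabsch rotation of $x$ onto $y$ is $\mathbf R^*(y^\top x)$. The matrix Fisher mean $M$ has the expansion

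$$M(F/\sigma^2)\sim \mathbf R^*(F)+\sigma^2B_1(F)+\sigma^4B_2(F)+\cdots. \tag{2}$$

**Training Rules:** A rule $T$ uses the target $T(y^\top x/\sigma^2)\circ x$. Alignment is the rule $\mathbf R^*$. The rule $M$ is equivalent to unaligned training (Daigavane et al., 2025).

The corrections $B_j$ blow up as $g\to0$, so we allow any regular safeguard there. A **rule of order $k$** is a bounded Lipschitz map that equals $\mathbf R^*+B_1+\dots+B_k$ wherever $g$ exceeds some fixed threshold. We also count $\mathbf R^*$ itself as a rule of order $0$.

Unless stated otherwise, constants $c,C>0$ depend only on $x_0^\top x_0$ and the rule, and not on $N$ or $\nu$.

**The Sampler:** Put $\lambda=1/\sigma$ and $z=\lambda y$. The rescaled noisy data has density

$$p_\lambda=\int p^x_\lambda\,\nu(dx),\qquad p^x_\lambda(z)=\phi(z)\,e^{-\lambda^2\|x\|^2/2}\,Z(\lambda z^\top x).$$

With posterior weights $\omega_x=p^x_\lambda/p_\lambda$, the exact minimizer of the squared loss is

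$$D(z,\lambda)=\int \omega_x\;T(\lambda z^\top x)\circ x\;\nu(dx). \tag{3}$$

Equation 1 becomes $z'=z+(\lambda'-\lambda)D$. Its continuous-time limit is

$$\dot z_\lambda=D(z_\lambda,\lambda),\qquad z_0\sim\phi. \tag{4}$$

Appendix A.2 shows that this equation is well posed. Let $q_\lambda$ be the density of $z_\lambda$. For the rule $M$, we have $q_\lambda=p_\lambda$.

## 3 The Aligned Sampler in the Single Sample Setting

The deformations orthogonal to all infinitesimal rotations of $x_0$ form the space

$$\mathcal V=\{v: v^\top x_0\text{ is symmetric}\}.$$

For $v\in\mathcal V$, define

$$J(v)=\operatorname{Tr}(v^\top x_0)\,\mathbb I-v^\top x_0,\qquad K=\{v\in\mathcal V:J(v)\succ0\}.$$

Then $J(x_0)\succ0$ is the inertia tensor of $x_0$ with unit masses, and $2J(v)$ is its derivative in the direction $v$. Thus the cone $K$ consists of the deformations that increase the moment of inertia about every axis.

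Let $G\sim\gamma$ be standard Gaussian on $\mathcal V$, and set

$$L(v)=\frac{\det J(v)\,\mathbf 1_K(v)}{\mathbb E[\det J(G)\,\mathbf 1_K(G)]},\qquad \kappa=\gamma(K),\qquad \Delta=1-\mathbb E\min\{1,L(G)\}. \tag{5}$$

Both $\kappa$ and $\Delta$ depend only on $J(x_0)$. Aligning $z$ to $x_0$ gives, almost everywhere, the coordinates

$$z=\mathbf R\circ(\lambda x_0+v),\qquad \mathbf R=\mathbf R^*(z^\top x_0),\qquad \lambda x_0+v\in K. \tag{6}$$

We call $v$ the residual.

**Proposition 1.** *Let $\nu=\delta_{x_0}$ and $T=\mathbf R^*$.*

*(a) Write $z_0=\mathbf R\circ V$ with $V\in K$. Then $V$ has law $L\gamma$, and $z_\lambda=\mathbf R\circ(\lambda x_0+V)$ for all $\lambda$.*

*(b) Under the true law $p^{x_0}_\lambda$, the law of the residual is within $C/\lambda$ of $\gamma$ in total variation.*

*(c) We have $\Delta>1-\kappa\ge3/4$. For a planar cloud with two equal principal moments, $\kappa=(2-\sqrt2)/4\approx0.146$. For a cloud with three equal moments,*

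$$\kappa=\frac12-\frac{\sqrt2+\arctan\sqrt2}{2\pi}\approx0.123.$$

The proof is in Appendix A.4. Every seed, once aligned to $x_0$, lies in $K$. The optimal denoiser spreads the residual over all of $\mathcal V$ while the noise is large. The aligned denoiser leaves it where it started.

For a single shape this is harmless, because the residual enters $y$ multiplied by $\sigma$. When the data fluctuates, however, the residual is the randomness from which the fluctuation is generated.

## 4 The Aligned Sampler in the Nearly Rigid Setting

### 4.1 The Error in Total Variation

**Theorem 2.** *Let $T=\mathbf R^*$, and let $\nu$ be any $\varepsilon$-rigid distribution with $0<\varepsilon\le c$. At every noise level $0<\sigma=1/\lambda\le\sqrt\varepsilon$,*

$$|\operatorname{TV}(q_\lambda,p_\lambda)-\Delta|\le C\sqrt\varepsilon .$$

*Moreover, there is a rotation-invariant set $H_\lambda$ with*

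$$p_\lambda(H_\lambda)\ge1-\kappa-C\sqrt\varepsilon,\qquad q_\lambda(H_\lambda)\le C\sqrt\varepsilon .$$

*Starting from $\mathcal N(0,\sigma_M^2\mathbb I)$ at a finite level $\sigma_M\ge1$ adds at most $C/\sigma_M$ to each error term.*

The proof is in Appendix A.5. The leading error is the same for every law of the fluctuations and every number of points.

### 4.2 The Law of the Generated Shapes

Theorem 2 concerns positive noise levels. We now describe the final output at $\sigma=0$.

Let $\mu$ be a law on $\mathcal V$ with all exponential moments finite. The exact sampler for $\mu$, with no rotations involved, is

$$\dot{\bar v}_t=m_t(\bar v_t),\qquad m_t(v)=\mathbb E[\xi\mid t\xi+G=v],\qquad \xi\sim\mu. \tag{7}$$

Its output $\Phi_\mu(\bar v_0)=\lim_{t\to\infty}\bar v_t/t$ pushes $\gamma$ forward to $\mu$. This is the transport map of Kim & Milman (2012).

**Theorem 3.** *Fix $N$, $x_0$ and $\mu$, and let $T=\mathbf R^*$. Let the data be $x_0+\delta\xi$, with $\xi\sim\mu$ conditioned on $\|\xi\|\le\delta^{-1/4}$. As $\delta\to0$, the output $\hat x=\lim_{\lambda\to\infty}z_\lambda/\lambda$ exists with probability tending to one, and*

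$$\delta^{-1}\min_{\mathbf R}\big\|\hat x-\mathbf R\circ(x_0+\delta\,\Phi_\mu(V))\big\|\to0\quad\text{in probability},$$

*where $V\sim L\gamma$ is the aligned seed.*

The proof is in Appendix A.6. In the limit, the sampler applies the correct transport map to the wrong input law.

For a harmonic well, $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $\bar v_t=(\mathbb I+t^2\Sigma)^{1/2}\bar v_0$, so $\Phi_\mu=\Sigma^{1/2}$. The generated fluctuations concentrate on the cone $\Sigma^{1/2}K$, whose $\mu$-probability is $\kappa$. The sampler therefore misses about $85\%$ of the ensemble for the geometry of benzene, and about $88\%$ for that of methane.

When $\Sigma=\mathbb I$, the effect is easy to observe. With probability tending to one, all three principal moments of $\hat x$ exceed those of $x_0$. Under the data, this event has limiting probability at most $1/4$, because to first order it forces $J(G)$ to have nonnegative diagonal in the principal axes (Appendix A.4).

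## 5 A Conformer That Is Never Generated

The next example needs neither a limit of small fluctuations nor small steps.

**Theorem 4.** *Let $T=\mathbf R^*$ and $\nu=w\,\delta_{x_0}+(1-w)\,\delta_{\alpha x_0}$, where $\alpha>1$ and*

$$\theta=\log\frac{1-w}{w\,\alpha^3}>0.$$

*Run Equation 1 along any finite decreasing schedule from $\sigma_M\ge\alpha/\sqrt{\theta\tanh(\theta/4)}$ to $0$, from any seed whose alignment to $x_0$ is unique. The output is a rotation of $s\,x_0$ with $s>(1+\alpha)/2$. As the last positive noise level tends to zero, $s\to\alpha$ uniformly over seeds and schedules.*

The proof is in Appendix A.7. For example, take $\alpha=1.1$, $w=0.4$ and $\sigma_M\ge19$. The compact conformer makes up $40\%$ of the data, yet every output is closer to the other conformer. Any $w<1/2$ is attained by taking $\alpha$ close enough to $1$.

## 6 How Much Can Higher-Order Corrections Recover?

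The error above arises at noise levels comparable to $\|x_0\|$. A natural remedy is to train without alignment above a cutoff $\sigma_c$, and to use a rule of order $k$ below it. Define

$$\beta_x=B_{k+1}(x^\top x)\circ x,\qquad \beta=\beta_{x_0}.$$

**Theorem 5.** *Fix $k\ge0$ and a rule of order $k$. Use it for $\sigma\le\sigma_c$, and use $M$ for $\sigma>\sigma_c$. Then $\beta\neq0$ and, as $\sigma_c\to0$,*

$$\operatorname{TV}(q_\lambda,p_\lambda)=(1+o(1))\,\frac{\|\beta\|}{(2k+1)\sqrt{2\pi}}\;\sigma_c^{2k+1}.$$

*This holds uniformly over $N$, over $\sigma_c^{2k+3}$-rigid distributions, and over noise levels $0<1/\lambda\le\sigma_c^2$.*

The proof is in Appendix A.8. Each correction gains exactly two powers of $\sigma_c$, and no finite order is exact. The error is set by the largest noise level at which the rule is used, however small the fluctuations are. For plain alignment and three equal moments, $\|\beta\|=3/2$, and the error is about $0.6\,\sigma_c$.

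## 7 Scope

Our results concern exact minimizers, deterministic sampling, and alignment of the target to the noisy input. They make no claim about stochastic samplers, which refresh the residual. They also do not cover alignment to the model output (Abramson et al., 2024), or alignment of noise to data before interpolation (Klein et al., 2023). We have not measured the effect in trained networks.

## A Proofs

Write $h_x(z)=h(z^\top x)$ and $h_0=h_{x_0}$. These functions are convex, and $\nabla h_x=\mathbf R^*(z^\top x)\circ x$.

Let $P_x$ be the orthogonal projection of $\mathbb R^N$ onto the span of the columns of $x_0$ and $x$, and put $P_0=P_{x_0}$. Each $P_x$ has rank at most six, which is why the constants do not depend on $N$.

### A.1 Estimates for the Matrix Fisher Distribution

**Lemma 6.**

*(a) The function $g$ is Lipschitz. On $\{g>0\}$, $h$ is smooth and $\|\nabla^jh\|\le Cg^{1-j}$ for $j=2,3$.*

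*(b) We have $h(F)-\langle F,M(F)\rangle\le3$ and $\|M(F)-\mathbf R^*(F)\|^2\le12/g(F)$.*

*(c) We have $Z(F/\sigma^2)=\sigma^3e^{h(F)/\sigma^2}\mathcal A(F,\sigma^2)$, with $\mathcal A$ smooth and positive on $\{g>0\}\times[0,\infty)$. In particular, Equation 2 holds in $C^1$ on compact subsets of $\{g>0\}$.*

*(d) If $S\succeq0$ is diagonal of rank at least two, then $B_j(S)$ is diagonal with negative diagonal entries for every $j\ge1$.*

*Proof.* Represent $\mathbf R$ by a unit quaternion with vector part $a$. Then $\langle F,\mathbf R\rangle$ is a quadratic form in the quaternion (Horn, 1987). This identifies $3\times3$ matrices linearly with traceless symmetric $4\times4$ matrices, and the two largest eigenvalues are $h$ and $h-2g$. Part (a) follows from perturbation theory for a simple eigenvalue. For symmetric $F$, we have

$$\langle F,\mathbb I-\mathbf R\rangle=2a^\top(\operatorname{Tr}(F)\mathbb I-F)a,\qquad \|\mathbf R-\mathbb I\|^2=8\|a\|^2. \tag{8}$$

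(b) By the singular value decomposition, assume $F=\operatorname{diag}(s_1,s_2,s_3)$. Condition on the axis $a/\|a\|$. Then $h-\langle F,\mathbf R\rangle=tb$ for some fixed $t\ge0$, where $b=\|a\|^2$ has density proportional to $b^{1/2}(1-b)^{-1/2}e^{-tb}$.

Let $m(t)=\mathbb Eb$, so that $m'=-\operatorname{Var}b$ and $m\le m(0)=3/4$. Integrating the derivative of $b^{3/2}(1-b)^{1/2}e^{-tb}$ gives $t(m-\mathbb Eb^2)=\frac32-2m$. Hence $u=tm$ satisfies

$$u'=\tfrac32-u+m(u-1).$$

This is at most $(3-u)/4$ whenever $u\ge1$. As $u(0)=0$, we get $u\le3$, which is the first claim. The second follows by Jensen's inequality, since Equation 8 gives $h-\langle F,\mathbf R\rangle\ge g\|\mathbf R-\mathbb I\|^2/4$.

(c) The maximum is nondegenerate by Equation 8. Locally in $F$, the Morse lemma with parameters gives

$$e^{-h/\sigma^2}Z(F/\sigma^2)=\sigma^3\int_{\mathbb R^3}e^{-\|\vartheta\|^2}\chi(F,\sigma\vartheta)\,d\vartheta,$$

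up to a term that is exponentially small with all its derivatives. Here $\chi$ is smooth, compactly supported in its second argument, and positive when that argument is zero. The integral is smooth and even in $\sigma$, hence smooth in $\sigma^2$. Finally, $M(F/\sigma^2)=\mathbf R^*(F)+\sigma^2\nabla_F\log\mathcal A$.

(d) Conjugation by diagonal rotations shows that $M(S)$ is diagonal. Put $g_i=\operatorname{Tr}S-S_{ii}>0$. Haar measure is proportional to $(1-\|a\|^2)^{-1/2}da$. Expanding this factor in a power series and using Equation 8 gives

$$Z(S)\sim\text{const}\cdot\frac{e^{\operatorname{Tr}S}}{\sqrt{g_1g_2g_3}}\sum_{n\ge0}\frac{\mathbb EX^n}{n!},\qquad X=\zeta_0^2\sum_{i=1}^3\frac{\zeta_i^2}{8g_i},$$

where the $\zeta_i$ are independent standard Gaussians.

The formal logarithm of the sum is the cumulant series of $X$. By Wick's formula, the $n$th cumulant is a sum over connected pairings. It is therefore a homogeneous polynomial of degree $n$ in the $1/g_i$, with nonnegative coefficients and a positive coefficient on each $g_i^{-n}$. Its derivative in each $S_{ii}$ is strictly negative. The same holds for $-\frac12\sum_i\log g_i$. Up to positive factors, these derivatives are the entries of $B_{n+1}$ and $B_1$. ∎

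### A.2 The Sampler Preserves Total Variation Distances

We first check that the field in Equation 3 is bounded, lies in $W^{1,1}_{\rm loc}$ locally uniformly in $\lambda$, and satisfies $\operatorname{div}D\ge-C\lambda$. The weights $\omega_x$ are smooth, with $\|\nabla\log\omega_x\|\le C\lambda$. This settles the claim for Lipschitz rules, including $M$.

For $\mathbf R^*$, convexity gives $\nabla h_x\in BV_{\rm loc}$, uniformly in $x$, and $\operatorname{div}\nabla h_x\ge0$. The field $\nabla h_x$ is smooth off $\{g(z^\top x)=0\}$. This set has codimension two:

- If $x$ has rank three, it requires a multiple eigenvalue of a general traceless symmetric matrix.
- If $x$ has rank two, it requires a general $3\times2$ matrix to have rank at most one.

The derivative of a BV function does not charge such a set, so $\nabla h_x\in W^{1,1}_{\rm loc}$.

We use two published facts about fields with these three properties (DiPerna & Lions, 1989; Ambrosio, 2004).

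1. On each bounded time interval there is a flow, unique almost everywhere, that solves the ODE and pushes Lebesgue measure to a measure of bounded density. This is the meaning of Equation 4.
2. If a bounded $u$ solves $\partial_\lambda u+\operatorname{div}(Du)=f$, then its spatial mollifications solve the same equation up to an error that tends to zero in $L^1_{\rm loc}$.

**Lemma 7.** *Let $u$ be a weakly continuous solution of $\partial_\lambda u+\operatorname{div}(Du)=f$ on $[a,b]$, bounded in $L^1\cap L^\infty$, with $f$ integrable. Then*

$$\big|\,\|u_b\|_1-\|u_a\|_1\big|\le\int_a^b\|f_\lambda\|_1\,d\lambda.$$

*The same bound holds with $\int u^+$ in place of $\|u\|_1$.*

*Proof.* For a mollification $u'$ with source $f'$, the chain rule gives $\partial_\lambda|u'|+\operatorname{div}(D|u'|)=\operatorname{sign}(u')f'$. Integrate against a cutoff $\chi(z/r)$, remove the mollification, and let $r\to\infty$. The flux term vanishes because $D$ is bounded. For the last claim, use $2u^+=|u|+u$. ∎

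A similar cutoff argument gives a fact that lets us ignore the positive divergence near $\{g=0\}$. If a vector field $b$ lies in $L^1\cap W^{1,1}_{\rm loc}$ and $(\operatorname{div}b)^-\in L^1$, then

$$\int\operatorname{div}b=0,\qquad\|\operatorname{div}b\|_1=2\int(\operatorname{div}b)^-. \tag{9}$$

### A.3 Little Error Is Created at Small Noise

Each $p^x_\lambda$ is transported by the field $M(\lambda z^\top x)\circ x$. Therefore

$$\partial_\lambda p_\lambda+\operatorname{div}(Dp_\lambda)=e_\lambda=\int e^x_\lambda\,\nu(dx),$$

where $e^x_\lambda=\operatorname{div}(p^x_\lambda b)$ and $b(z)=(T-M)(\lambda z^\top x)\circ x$.

**Lemma 8.** *Let $T$ have order $k$, and let $\|x-x_0\|\le c$. Then $\|e^x_\lambda\|_1\le C(1+\lambda)^{-2k-2}$. Moreover, uniformly over $\lambda\ge1$ and $|f|\le1$,*

$$\int fe^x_\lambda=\lambda^{-2k-2}\,\mathbb E[f(z)\langle\beta_x,\eta\rangle]+O(\lambda^{-2k-3}),$$

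*where $z=\mathbf R\circ(\lambda x+\eta)$ with $\mathbf R$ uniform and $\eta\sim\phi$ independent.*

*Proof.* Differentiating the Gaussian mixture gives $\int fe^x_\lambda=\mathbb E[f(z)W]$, where

$$W=\operatorname{div}b(z)-\langle b(z),\mathbf R\circ\eta\rangle.$$

Put $Y=\|P_x\eta\|$. We always have $W\ge-C(\lambda+Y)$. By Equation 9, $\mathbb EW=0$ and $\mathbb E|W|\le C(1+\lambda)$. This handles bounded $\lambda$.

Now let $\lambda$ be large. On the event $Y\le c\lambda$, the matrix

$$F=z^\top x/\lambda=\mathbf R(x^\top x+\eta^\top x/\lambda)$$

lies in a fixed compact subset of $\{g>0\}$. Lemma 6(c), applied to $(T-M)(\lambda^2F)$, gives

$$b=-\lambda^{-2k-2}\big[\mathbf R\circ\beta_x+O((1+Y)/\lambda)\big],\qquad \operatorname{div}b=O(\lambda^{-2k-3}).$$

Since $b=P_xb$, the remainder $W-\lambda^{-2k-2}\langle\beta_x,\eta\rangle$ is $O((1+Y^2)\lambda^{-2k-3})$ on this event. On the complement, its negative part has exponentially small expectation. The remainder has mean zero, so its $L^1$ norm is $O(\lambda^{-2k-3})$. ∎

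### A.4 The Residual Is Frozen in a Cone: Proof of Proposition 1

By Equation 8, the identity is the unique alignment of $x_0$ to $u$ exactly when $u\in K$. Hence $(\mathbf R,u)\mapsto\mathbf R\circ u$ is a diffeomorphism from $SO(3)\times K$ onto $\{g(z^\top x_0)>0\}$.

To find its Jacobian, note that $\mathcal V$ is the kernel of $v\mapsto\sum_i x_{0,i}\times v_i$. This map sends the infinitesimal rotation $(a\times u_i)_i$ to $J(u)a$. Thus

$$dz=\text{const}\cdot\det J(u)\,d\mathbf R\,du. \tag{10}$$

Under any rotation-invariant density, $\mathbf R$ is uniform and independent of $u$.

(a) Equation 10 gives the law of $V$. Since $V+\lambda x_0\in K$ for all $\lambda\ge0$, the field equals $\mathbf R\circ x_0$ along the whole stated path. For later use, the density of this path at time $\lambda$, in the coordinates of Equation 6, is

$$\tilde q_\lambda(z)=\phi(v)\,\frac{\det J(v)}{\det J(\lambda x_0+v)}\,\mathbf 1_K(v). \tag{11}$$

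(b) Put $F=(x_0+v/\lambda)^\top x_0$. Lemma 6(c) gives $p^{x_0}_\lambda(z)=\phi(v)\lambda^{-3}\mathcal A(F,\lambda^{-2})$. By Equation 10, the density of $v$ relative to $\gamma$ is proportional to

$$\det J(x_0+v/\lambda)\,\mathcal A(F,\lambda^{-2}).$$

On $\{\|P_0v\|\le c\lambda\}$, this is a constant times $1+O((1+\|P_0v\|)/\lambda)$. The complement has exponentially small probability under $\gamma$. The same is true under the true law, because optimality of the alignment gives $\|P_0v\|\le\|P_0\eta\|$. Normalizing proves (b).

(c) Work in the principal axes of $x_0$. The diagonal entries $d_1,d_2,d_3$ of $G^\top x_0$ are independent centered Gaussians, at most one of which is identically zero. The diagonal entries of $J(G)$ are their pairwise sums. All three sums are positive exactly when the two $d_i$ of largest modulus are positive. This has probability $1/4$, so $\kappa\le1/4$. Since $L<1$ on a subset of $K$ of positive measure, $\Delta>1-\kappa$.

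In the planar symmetric case, $G^\top x_0$ reduces to a multiple of

$$\begin{pmatrix}\zeta_0+\zeta_1&\zeta_2\\ \zeta_2&\zeta_0-\zeta_1\end{pmatrix}$$

with independent standard Gaussians $\zeta_i$. The cone is $\{\zeta_0>(\zeta_1^2+\zeta_2^2)^{1/2}\}$, which has probability $(1-\cos\frac\pi4)/2$.

With three equal moments, $G^\top x_0$ is a multiple of a GOE matrix. Let $\varphi$ and $Q$ be the standard normal density and upper tail. The GOE eigenvalue density gives

$$\kappa=2\sqrt\pi\int_{s_1>s_2>|s_3|}\prod_{i<j}(s_i-s_j)\prod_i\varphi(s_i)\,ds=2\sqrt\pi\int_0^\infty\big[(1-Q)\varphi^2-3s\varphi^3\big]\,ds.$$

Here we integrated out $s_1$ and $s_3$, and then integrated by parts. The three terms contribute $\frac12$, $-\frac{\arctan\sqrt2}{2\pi}$ and $-\frac{\sqrt2}{2\pi}$. ∎

### A.5 The Defect Persists for Nearly Rigid Data: Proof of Theorem 2

Put $\lambda_1=\varepsilon^{-1/2}$ and $\rho_x=\varepsilon(1+\|P_xz\|/\lambda)$. Then $\|z^\top(x-x_0)\|\le\lambda\rho_x$ on the support of $\nu$.

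**Step 1: The posterior weights have bounded moments.** Let $\lambda\le\lambda_1$. Suppose that $z$ is random and

$$\|P_xz\|\le C\lambda+Y_x, \tag{12}$$

where each $Y_x$ is the norm of a centered Gaussian vector of dimension at most $18$ and covariance at most $\mathbb I$. Then

$$\rho_x\le C\varepsilon(1+Y_x/\lambda),\qquad \lambda\rho_x\le C(1+Y_x).$$

Since $\log Z$ is $\sqrt3$-Lipschitz,

$$|\log(p^x_\lambda/p^{x_0}_\lambda)|\le C\lambda^2\varepsilon+C\lambda\varepsilon\|P_xz\|\le C(1+Y_x).$$

Jensen's inequality now gives $\omega_x\le\exp\big(C(1+Y_x+\int Y_{x'}\,\nu(dx'))\big)$. Hence each moment of $\omega_x$ is bounded, uniformly in $x$, $\nu$ and $N$.

**Step 2: The single sample solution is an approximate solution.** Put $d_x=\nabla h_x-\nabla h_0$. The density $\tilde q_\lambda$ is bounded, is locally Lipschitz for $\lambda>0$, and is transported by $\nabla h_0$. Its error in the actual continuity equation is

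$$r_\lambda=\partial_\lambda\tilde q_\lambda+\operatorname{div}(D\tilde q_\lambda)=\int\operatorname{div}(\tilde q_\lambda\,\omega_x\,d_x)\,\nu(dx).$$

On the support of $\tilde q_\lambda$, we have $g(z^\top x_0)\ge c\lambda$. We claim that there

$$\|d_x\|\le C\rho_x,\qquad \operatorname{div}d_x\ge-C\rho_x/\lambda,\qquad \lambda\|M(\lambda z^\top x)\circ x-\nabla h_0\|\le C(1+\lambda\rho_x). \tag{13}$$

If $\rho_x$ is below a small constant, then $g\ge c\lambda/2$ on the segment from $z^\top x_0$ to $z^\top x$. The first two bounds follow from Lemma 6(a), because $\operatorname{div}\nabla h_x$ is a contraction of $\nabla^2h(z^\top x)$ with $x^\top x$. The third follows from the first and Lemma 6(b).

For larger $\rho_x$, the first and third bounds hold because the fields are bounded. The second holds because $\operatorname{div}\nabla h_x\ge0$ and $\operatorname{div}\nabla h_0\le C/\lambda$. This proves the claim.

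We have $\nabla\log p^x_\lambda=-z+\lambda M(\lambda z^\top x)\circ x$. Subtracting its posterior average and using the third bound gives

$$\|\nabla\log\omega_x\|\le C\Big(1+\lambda\rho_x+\lambda\int\omega_{x'}\rho_{x'}\,\nu(dx')\Big).$$

Next we differentiate Equation 11. Put $u=\lambda x_0+v$ and $Y_x=\|P_xv\|$. We use three facts on $\{v\in K\}$:

- The gradient of $\|v\|^2/2$ with respect to $z$ is $\mathbf R\circ v$.
- With $F=z^\top x_0$, we have $J(u)=h(F)\mathbb I-\mathbf R^*(F)^\top F$. By Lemma 6(a), the common derivative of $J(u)$ and $J(v)$ has norm at most $C(1+Y_x/\lambda)$.
- Since $J(u)\succeq J(v)\succ0$, we have $\det J(v)\,\|J(u)^{-1}\|\le C\|J(v)\|^2$.

Together with Equation 10, these give

$$\tilde q_\lambda\,dz\le CY_x^3\,\gamma(dv)\,d\mathbf R,\qquad \|P_x\nabla\tilde q_\lambda\|\,dz\le C(1+\lambda^{-1})(1+Y_x)^4\,\gamma(dv)\,d\mathbf R.$$

Because $d_x=P_xd_x$, Equation 13 implies

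$$r_\lambda^-\le C\int\omega_x\rho_x\Big[\|P_x\nabla\tilde q_\lambda\|+\tilde q_\lambda\big(\|\nabla\log\omega_x\|+\lambda^{-1}\big)\Big]\nu(dx).$$

Equation 12 holds under $\gamma(dv)\,d\mathbf R$. Step 1, Hölder's inequality and Equation 9 therefore give

$$\|r_\lambda\|_1\le C\varepsilon(1+\lambda^{-1})^2\qquad(0<\lambda\le\lambda_1). \tag{14}$$

**Step 3: The error at $\lambda_1$.** Comparing shifted Gaussians gives $\|p_\lambda-p^{x_0}_\lambda\|_1\le\lambda\varepsilon$. Lemmas 7 and 8, applied to $\nu$ and to $\delta_{x_0}$, give

$$\|q_\lambda-p_\lambda\|_1+\|\tilde q_\lambda-p^{x_0}_\lambda\|_1\le C\lambda.$$

Hence $\|q_\lambda-\tilde q_\lambda\|_1\le C\sqrt\varepsilon$ at $\lambda=\sqrt\varepsilon$. Apply Lemma 7 to $\tilde q-q$, and integrate Equation 14 from $\sqrt\varepsilon$ to $\lambda_1$. We obtain

$$\|q_{\lambda_1}-\tilde q_{\lambda_1}\|_1+\|p_{\lambda_1}-p^{x_0}_{\lambda_1}\|_1\le C\sqrt\varepsilon. \tag{15}$$

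Since $\operatorname{TV}(L\gamma,\gamma)=\Delta$, Proposition 1 gives $\operatorname{TV}(q_{\lambda_1},p_{\lambda_1})=\Delta+O(\sqrt\varepsilon)$.

**Step 4: The error persists.** Lemma 8 gives $\int_{\lambda_1}^\infty\|e_\lambda\|_1d\lambda\le C\sqrt\varepsilon$. The first claim now follows from Lemma 7 applied to $p-q$.

For the second claim, let $q'_\lambda$ be the evolution of $\tilde q_{\lambda_1}$ under the actual sampler, and put $H_\lambda=\{q'_\lambda=0\}$. The flow is equivariant, so this set can be taken invariant. Lemma 7 gives $q_\lambda(H_\lambda)\le\|q_\lambda-q'_\lambda\|_1\le C\sqrt\varepsilon$. For every $A>0$, it also gives

$$\int(p_\lambda-Aq'_\lambda)^+\ge p_{\lambda_1}\{\tilde q_{\lambda_1}=0\}-C\sqrt\varepsilon\ge1-\kappa-C\sqrt\varepsilon,$$

with constants independent of $A$. As $A\to\infty$, the left side tends to $p_\lambda(H_\lambda)$.

Finally, a finite start replaces $q_{1/\sigma_M}$ by $\phi$. Both are within $C/\sigma_M$ of $p_{1/\sigma_M}$ in $L^1$, and Lemma 7 preserves their distance. ∎

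### A.6 The Residual Becomes the Fluctuation: Proof of Theorem 3

The data is $\varepsilon$-rigid with $\varepsilon=\delta^{3/4}$. In this subsection, constants may also depend on $N$ and $\mu$.

**The map $\Phi_\mu$.** The field $m_t$ is smooth. Tilting by $e^{-\|v-t\xi\|^2/2}$ decreases the mean of $\|v-t\xi\|$, so $\|tm_t(v)-v\|\le\|v\|+Ct$. Equation 7 therefore has global solutions, and it carries $\gamma$ to the law of $t\xi+G$.

Under that law, $\mathbb E\|tm_t-\bar v_t\|\le\sqrt{3N}$. The expected length of the path $\bar v_t/t$ after time $\tau$ is thus at most $\sqrt{3N}/\tau$. Hence $\Phi_\mu$ exists almost everywhere and pushes $\gamma$ to $\mu$.

**Up to time $\tau/\delta$.** Fix $\tau$ and the aligned seed $V\in K$. Let $\bar v$ solve Equation 7 from $V$. Write the trajectory in the coordinates of Equation 6, with $u=\lambda x_0+v$ and $t=\delta\lambda\le\tau$.

There are $a,A>0$, depending on $V$ and $\tau$, such that for all small $\delta$,

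$$\|\bar v_t\|\le A/2,\qquad J(\lambda x_0+\bar v_t)\succeq2a(1+\lambda)\mathbb I.$$

Indeed, $\bar v_t$ is close to $V$ for bounded $\lambda$, and $\lambda J(x_0)$ dominates for large $\lambda$. Stop the trajectory when either $\|v\|\le A$ or $J(u)\succeq a(1+\lambda)\mathbb I$ fails. The following estimates hold until then, with constants depending on $a$ and $A$.

For $x=x_0+\delta\xi$, write

$$F=u^\top x=\big(u^\top x_0+\delta\lambda\,x_0^\top\xi\big)+\delta\,v^\top\xi.$$

The bracketed matrix is symmetric. By Equation 8, it has optimal rotation $\mathbb I$ and $g\ge a(1+\lambda)/2$. The last term is $O(\varepsilon)$. Thus the field is smooth here, and Lemma 6(a) gives

$$\mathbf R^*(F)=\mathbb I+O\Big(\frac{\varepsilon}{1+\lambda}\Big),\qquad \lambda h(F)=\lambda\langle u,x\rangle+O(\varepsilon^2).$$

The matrix $F/(1+\lambda)$ stays in a compact subset of $\{g>0\}$. By Lemma 6(c), the function $\log Z(\lambda F)-\lambda h(F)$ has gradient $O(1/(1+\lambda))$ in $F$. It therefore varies by $O(\varepsilon)$ as $\xi$ varies.

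It follows that the posterior of $\xi$ is proportional to $e^{-\|v-t\xi\|^2/2+O(\varepsilon)}$ times the truncated prior. The $O(\varepsilon)$ term changes its mean by $O(\varepsilon\delta^{-1/4})=o(1)$. The truncation also changes the mean by $o(1)$, uniformly for bounded $t$ and $v$. Hence

$$D(u,\lambda)=x_0+\delta\,m_t(v)+o(\delta)+O\big(\varepsilon/(1+\lambda)\big).$$

The alignment map $z\mapsto u$ is the identity on $K$ and has bounded derivative in this region. Since $x_0+\delta m_t(v)\in\mathcal V$ and $D$ is equivariant,

$$\frac{dv}{d\lambda}=\delta\,m_t(v)+o(\delta)+O\big(\varepsilon/(1+\lambda)\big).$$

The errors integrate to $o(1)$ over $[0,\tau/\delta]$. Grönwall's inequality gives $v-\bar v_t\to0$ uniformly. In particular, the trajectory is never stopped when $\delta$ is small. At $\lambda=\tau/\delta$, the cloud $y=z/\lambda$ is therefore a rotation of

$$x_0+\delta\,\bar v_\tau/\tau+o(\delta). \tag{16}$$

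**After time $\tau/\delta$.** Consider a small fixed tube around the orbit of $x_0$ in the variable $y$. There $D$ is smooth and within $C\varepsilon$ of the nearest point of the orbit. Since $\lambda\dot y=D-y$, the tube is forward invariant.

Let $\Psi_\lambda$ be the smooth flow of $z$ started in this tube at $\lambda_1=\varepsilon^{-1/2}$. Define

$$\underline p=\inf_{\lambda\ge\lambda_1}\,(p_\lambda\circ\Psi_\lambda)\det\nabla\Psi_\lambda$$

on the tube, and $\underline p=0$ elsewhere. The expression under the infimum has derivative $(e_\lambda\circ\Psi_\lambda)\det\nabla\Psi_\lambda$. The tube has $p_{\lambda_1}$-probability tending to one, so Lemma 8 gives $\|p_{\lambda_1}-\underline p\|_1\to0$. By construction, the push-forward of $\underline p$ is at most $p_\lambda$ at every later time.

Alignment only reduces distances, so $\int\|z-\lambda D\|\,p_\lambda\le\mathbb E\|\eta\|\le\sqrt{3N}$. Let $\ell$ be the length of the path of $y$ after time $\tau/\delta$. Since $\|\dot y\|=\|z-\lambda D\|/\lambda^2$, we get $\int\ell\,\underline p\le\sqrt{3N}\,\delta/\tau$. For any $\zeta,A'>0$, Markov's inequality gives

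$$\mathbb P(\ell>\zeta\delta)\le\int(q_{\lambda_1}-A'\underline p)^++\frac{A'\sqrt{3N}}{\tau\zeta}.$$

By Equation 15 and Proposition 1, the integral tends to $\mathbb E(L(G)-A')^+$. The bound therefore vanishes on letting $\delta\to0$, then $\tau\to\infty$, then $A'\to\infty$. Combining this with Equation 16 and $\bar v_\tau/\tau\to\Phi_\mu(V)$ proves the theorem. ∎

### A.7 The Compact Conformer Is Lost: Proof of Theorem 4

Let $1/\sigma_M=\lambda_0<\lambda_1<\cdots$ be the finite inverse noise levels of the schedule, with iterates $z_i$. Put $\bar\alpha=(1+\alpha)/2$ and $\tau=\tanh(\theta/4)$.

Both conformers have the same Kabsch rotation $\mathbf R$. If $\ell_i$ is the posterior log-odds of the larger conformer at step $i$, then

$$D=s_i\,\mathbf R\circ x_0,\qquad s_i=\bar\alpha+\tfrac{\alpha-1}{2}\tanh(\ell_i/2).$$

Adding a positive multiple of $x_0$ preserves $K$. Hence $\mathbf R$ never changes, and

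$$h_0(z_{i+1})=h_0(z_i)+(\lambda_{i+1}-\lambda_i)s_i,\qquad h_0(z_0)>0.$$

Lemma 6(b) gives $\frac{d}{ds}\log Z(sF)\ge h(F)-3/s$. Integrating over $[1,\alpha]$ with $F=\lambda_iz_i^\top x_0$ yields

$$\ell_i\ge\theta+(\alpha-1)\lambda_i\big(h_0(z_i)-\bar\alpha\lambda_i\big).$$

We show by induction that $\ell_i\ge\theta/2$. If this holds at all earlier steps, then

$$h_0(z_i)\ge(\lambda_i-\lambda_0)\Big(\bar\alpha+\tfrac{(\alpha-1)\tau}{2}\Big)\ge\bar\alpha\lambda_i+\tfrac{(\alpha-1)\tau}{2}\lambda_i-\alpha\lambda_0.$$

This bound also holds at $i=0$. With $t=(\alpha-1)\lambda_i$, we conclude that

$$\ell_i\ge\theta+\frac{\tau t^2}{2}-\alpha\lambda_0t\ge\theta-\frac{\alpha^2\lambda_0^2}{2\tau}\ge\frac\theta2.$$

The final step to $\sigma=0$ returns $D$, so the output has $s>\bar\alpha$. The first inequality in the last display shows that $\ell_i\to\infty$ uniformly as $\lambda_i\to\infty$, which gives $s\to\alpha$. ∎

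### A.8 Each Correction Gains Two Powers: Proof of Theorem 5

Lemma 6(d), applied in the principal axes of $x_0$, shows that $\beta\ne0$ and $\beta\in P_0\mathcal V$. Put

$$\lambda_c=1/\sigma_c,\qquad \varepsilon=\sigma_c^{2k+3},\qquad u=p-q,\qquad E=\sqrt{\frac2\pi}\;\frac{\|\beta\|\,\sigma_c^{2k+1}}{2k+1}.$$

The sampler is exact up to $\lambda_c$, so $u_{\lambda_c}=0$. We must show that $\|u_\lambda\|_1=(1+o(1))E$ for $\lambda\ge\lambda_c^2$.

**Upper bound.** Lemma 8 and $\beta_x=\beta+O(\varepsilon)$ give

$$\|e_\lambda\|_1\le(1+o(1))\sqrt{2/\pi}\,\|\beta\|\,\lambda^{-2k-2}\qquad(\lambda\ge\lambda_c).$$

Lemma 7 then gives $\|u_\lambda\|_1\le(1+o(1))E$ for all $\lambda\ge\lambda_c$.

**Lower bound.** Fix $A>1$. Choose a smooth compactly supported function $\psi$ on $P_0\mathcal V$, with $|\psi|\le1$ and

$$\mathbb E[\psi(P_0G)\langle\beta,G\rangle]\ge(1-A^{-1})\sqrt{2/\pi}\,\|\beta\|.$$

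Let $f_\lambda(z)=\psi(P_0v)$, where $v$ is the residual in Equation 6, and extend it by zero where the alignment is not unique. For large $\lambda$, this function is smooth and rotation-invariant, with uniformly bounded first derivatives. It is constant along the flow of $\nabla h_0$. Therefore

$$\frac{d}{d\lambda}\int f_\lambda u_\lambda=\int f_\lambda e_\lambda+\int\langle\nabla f_\lambda,D-\nabla h_0\rangle\,u_\lambda. \tag{17}$$

We estimate both terms on $[\lambda_c,A\lambda_c]$, where $\lambda^2\varepsilon\le1$ once $\sigma_c$ is small.

The alignment map is homogeneous of degree one, and its derivative at $x_0$ is the orthogonal projection onto $\mathcal V$. Let $G$ be the projection of $\eta$ onto $\mathcal V$. Since $\lambda\varepsilon\to0$, we have $f_\lambda(\lambda x+\eta)\to\psi(P_0G)$, uniformly in $x$. Only $P_0\eta$ is involved, so the convergence is also uniform in $N$. By Lemma 8, the first term of Equation 17 integrates to at least

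$$\big((1-A^{-1})(1-A^{-2k-1})-o(1)\big)E.$$

On the support of $f_\lambda$, the matrix $z^\top x_0/\lambda$ lies in a compact subset of $\{g>0\}$. There,

$$\|T(\lambda z^\top x)\circ x-\nabla h_0\|\le C(\lambda^{-2}+\rho_x).$$

This follows from the definition of the rule when $\rho_x$ is small, and from boundedness otherwise.

Under both $p_\lambda$ and $q_\lambda$, the cloud $z$ is within $C\lambda$ of a standard Gaussian, so Equation 12 holds. By Step 1 of Appendix A.5, the second term of Equation 17 is at most $C\lambda^{-2}\|u_\lambda\|_1+C\varepsilon$ in absolute value. Its integral is $O(A\sigma_c^{2k+2})=o(E)$.

Since $|f_\lambda|\le1$, we obtain $\|u_{A\lambda_c}\|_1\ge(1-2/A-o(1))E$. By Lemmas 7 and 8, this norm changes by at most $CE/A$ at all later times. Letting $\sigma_c\to0$ and then $A\to\infty$ completes the proof. ∎
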